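\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{A sharp sparsity threshold for empirical Bayes\\ Dirichlet process testing of rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two groups are often compared through event counts in many bins, nearly all of them empty. Datta, Banerjee and Dunson test for differences with a Dirichlet process Poisson--Gamma mixture whose Gamma base measure can be fitted to the data. They prove weak consistency of the mixture and conjecture that the test is asymptotically optimal. We show that fitting the base measure can make the test fail, and we find the exact sparsity at which this failure begins. Fix the precision $M$ and the spike weight $\pi$, and let the model be correct for $n$ bins. A fraction $n^{\theta-1}$ of the rates, $0<\theta<1$, follows a density bounded below on its support, a compact interval in $(0,\infty)$. The other rates are zero. If the Gamma parameters maximize the marginal likelihood, the posterior probability of a difference in an empty bin tends to $(1-\pi)M/(1+M)$ for $\theta<2M/(2M+1)$, and to $0$ for $\theta>2M/(2M+1)$. In the first case, every cutoff below the limit declares all empty bins differential. The same threshold holds under hyperpriors that put at least polynomial mass on small shapes, whereas fixed Gamma parameters give the limit $0$ for every $\theta$. In all these cases the mass function of the counts is estimated at a nearly parametric rate.
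\end{abstract}

\section{Introduction}
In rare variant studies, most genomic positions carry no mutation in either cases or controls, and a useful comparison of the groups must first set those positions aside. \citet{dbd} do this with a model of \citet{guindani}. Poisson rates are drawn from a Dirichlet process (DP), and a bin is declared differential when its two rates are unlikely to be tied. They suggest estimating the Gamma base measure by empirical Bayes, following \citet{mcauliffe}. They prove weak consistency for the mass function of the counts, and they conjecture that the test is asymptotically optimal in a sense similar to that of \citet{bogdan}. In this paper we show that, when the base measure is fitted, good estimation of the mass function does not carry over to the test.

\medskip\noindent\textbf{Motivation} The method is designed for rates that vanish outside a few hot spots. A DP mixture can explain such data in two ways. It can put nearly all its weight on one atom close to zero. If hot spots make up a fraction $n^{\theta-1}$ of $n$ bins, this has prior probability about $n^{-M(1-\theta)}$. Alternatively, the Gamma shape can fall below $1/\log n$. Almost every atom is then close to zero, and no weight needs to be unusually large. In exchange, each atom used for the hot spots costs a factor of about $1/\log n$. We show that the number of such factors is asymptotically $\theta\log n/(2\log\log n)$, for a total of $n^{-\theta/2}$. The second explanation therefore wins when $\theta<2M/(2M+1)$. It divides the empty bins among many distinct tiny rates, and a test based on ties reads these as differences.

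Degenerate empirical Bayes solutions are known in variable selection \citep{scott}. \citet{petrone} study when Bayes and empirical Bayes posteriors merge, and \citet{donnet} give contraction rates for DP mixtures with data-dependent base measures. Rates for DP mixtures of Poissons, with rates in a compact subset of $(0,\infty)$, appear in \citet{favaro}. On the latent side, \citet{miller} show that the number of clusters is inconsistent, and \citet{alrz} show that a hyperprior on the precision can repair this. For finite location mixtures and fixed hyperparameters, \citet{ascolani} proves that each true atom is matched by one posterior atom and that the extra clusters have vanishing total weight. In our example, learning the base measure spreads the weight of one true atom over a whole Poisson--Dirichlet sequence.

The closest technical results are the upper bound of \citet{hairault} and the lower bound of \citet{ascolani} on the marginal likelihood of a DP mixture. Both assume a finite true mixture, and the second contains an analogue of our factor $n^{-M(1-\theta)}$. For continuous mixing distributions, the usual moment matching argument \citep{gvdv} controls the log marginal likelihood only to within $O(\log^2 n)$. Our threshold is decided by terms of order $\log n$, so we compare marginal likelihoods with error $o(\log n)$ in the logarithm. Moment matrices and Gauss quadrature are established tools for mixtures \citep{lindsay,wuyang}, and the change of variables from atoms to moments is classical \citep{karlin}. We combine them with a determinantal choice of atoms from the DP.

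Section~\ref{sec:model} describes the model and the example. Section~\ref{sec:theory} states and proves the threshold, and Section~\ref{sec:end} discusses its scope.

\section{Modeling Framework}\label{sec:model}
Consider one window of the multiresolution scheme, divided into $n$ bins with counts $Y_i=(Y_i^{(1)},Y_i^{(2)})$. Model (1) of \citet{dbd} is
\begin{gather*}
Y_i^{(j)}\sim\mathrm{Poi}(\lambda_i^{(j)}),\qquad
\lambda_i^{(1)}\mid P\sim P,\qquad
\lambda_i^{(2)}\mid\lambda_i^{(1)},P\sim\pi\delta_{\lambda_i^{(1)}}+(1-\pi)P,\\
P\sim DP(M,G),\qquad G=\mathrm{Gam}(\alpha,\beta),
\end{gather*}
with bins independent given $P$ and counts independent given the rates. Here $M>0$ and $\pi\in(0,1)$ are fixed, and $G$ has shape $\alpha$, rate $\beta$ and density $g$. For a cutoff $\xi\in(0,1)$, the test rejects in bin $i$ when
\[
\omega_i=\Pr(\lambda_i^{(1)}\ne\lambda_i^{(2)}\mid Y_1,\dots,Y_n)>\xi .
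\]
Call a bin \emph{empty} if $Y_i=(0,0)$. By exchangeability, all empty bins have the same $\omega_i$, which we denote by $\omega_\varnothing$.

Let $p_\lambda$ be the Poisson mass function, and put $m_P=\int p_\lambda\,dP$ and $S_P=\int p_{2\lambda}\,dP$. Given $P$, a pair $y=(y_1,y_2)$ with total $|y|$ has probability
\[
f_P(y)=\pi A_P(y)+(1-\pi)B_P(y),\qquad
A_P(y)=S_P(|y|)\binom{|y|}{y_1}2^{-|y|},\qquad B_P(y)=m_P(y_1)m_P(y_2).
\]
Note that $m_P$ is both a marginal of $f_P$ and a binomial thinning of $S_P$.

We generate the data from this model, with the same $\pi$ and with $P$ equal to
\begin{equation}\label{eq:truth}
P_0=(1-\eps)\delta_0+\eps Q,\qquad \eps=n^{\theta-1},\qquad 0<\theta<1 .
\end{equation}
Here $Q$ is a fixed law on $[l,u]$, $0<l<u<\infty$, whose density is bounded below by a positive constant. We write $f_0,S_0,\dots$ for $f_{P_0},S_{P_0},\dots$, and define
\[
R(P)=\sqrt n\,\|\sqrt{f_P}-\sqrt{f_0}\|_2,\qquad
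\cL(P)=\prod_{i=1}^n\frac{f_P(Y_i)}{f_0(Y_i)},\qquad
Z(\alpha,\beta)=\int\cL\;d\,DP(M,G).
\]
Thus $Z$ is proportional to the marginal likelihood. We say that the base measure is \emph{fitted} in either of two cases.
\begin{itemize}
\item \emph{Empirical Bayes:} we plug in any estimator with $Z(\hat\alpha,\hat\beta)\ge\frac12\sup Z$.
\item \emph{Hierarchical Bayes:} $(\alpha,\beta)$ has a fixed proper prior whose density on $(0,1]\times[1,2]$ is at least a positive multiple of some power of $\alpha$. Independent Gamma or half-Cauchy priors qualify.
\end{itemize}

\section{Theoretical Properties: A Sharp Threshold}\label{sec:theory}
Write $PD(M)$ for the Poisson--Dirichlet law, that is, the law of the ranked weights of a DP with precision $M$ and a continuous base measure.

\begin{theorem}\label{th:main}
Assume \eqref{eq:truth} and put $\theta_*=2M/(2M+1)$. The following limits hold in probability.
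\begin{enumerate}
\item[(a)] If the base measure is fitted and $\theta<\theta_*$, then $\log\alpha/\log\log n\to-1$, the posterior law of the ranked weights of $P$ converges weakly to $PD(M)$, and
\[
\omega_\varnothing\to(1-\pi)\frac{M}{1+M}.
\]
\item[(b)] If the base measure is fitted and $\theta>\theta_*$, then $\log\alpha/\log\log n\to0$, the largest weight of $P$ tends to $1$ under the posterior, and $\omega_\varnothing\to0$.
\item[(c)] If $(\alpha,\beta)$ is fixed, or if the empirical Bayes maximization is restricted to $\alpha\ge\alpha_0$ for a fixed $\alpha_0>0$, then $\omega_\varnothing\to0$ for every $\theta$.
\end{enumerate}
In all three cases, the posterior probability that $\|\sqrt{f_P}-\sqrt{f_0}\|_2\le(\log n)^2/\sqrt n$ tends to $1$. Statements about $\alpha$ refer to $\hat\alpha$ or to its posterior, as appropriate.
\end{theorem}

To draw the consequence for testing, charge $\xi$ for each false discovery and $1-\xi$ for each missed one. The Bayes oracle knows $P_0$ and minimizes the expected loss. Optimality in the sense of \citet{bogdan} means that the ratio of a rule's risk to the oracle risk tends to $1$.

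\begin{corollary}\label{cor}
In case (a), let $\xi<(1-\pi)M/(1+M)$. With probability tending to $1$ the test rejects in every empty bin. Its false discovery proportion tends to $1$ in probability, and its risk is at least a constant times $n^{1-\theta}$ times the oracle risk. In cases (b) and (c), for every $\xi$, the test rejects in no empty bin with probability tending to $1$.
\end{corollary}
\begin{proof}
The expected number of bins with a nonzero rate is at most $2n^\theta$. This bounds the risk of never rejecting, and hence the oracle risk. All other bins are empty and null. Now apply Theorem~\ref{th:main}.
\end{proof}

For example, the failure occurs for $M=2$, $\pi=1/5$, $\xi=1/2$ and every $\theta<4/5$. The signals in the failing case are detectable. At $Y_i=(j,0)$ with $j\ge1$, the oracle probability of a difference is at least $(1-\pi)(1-\eps)$, which eventually exceeds $\xi$.

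The proof of Theorem~\ref{th:main} has three parts. We express the likelihood through moments of $P$, use this to locate $\alpha$, and then study the atoms near zero.

\subsection{Moments and the likelihood}
Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. Put
\begin{gather*}
L=\log n,\qquad a=\log L,\qquad k=\theta L/a,\qquad \Lambda=k^{1/2}(\log k)^{1/4},\qquad r=\lceil\Lambda/\log k\rceil,\\
\eta=e^{-\Lambda^2},\qquad \tau=n^{-3},\qquad\lambda_*=\eps^{1/2},\qquad I_0=[3l/4,3u/2],\qquad I=[l/2,2u].
\end{gather*}
Then $\sqrt k=o(\Lambda)$. The factors $C^k$, $a^{Ck}$ and $\eta^{-C}$ are all $n^{o(1)}$, while $L^k=n^\theta$.

Define the tilted measures
\[
\nu(d\lambda)=\frac{e^{-2\lambda}Q(d\lambda)}{S_0(0)},\qquad
\mu_P(d\lambda)=\frac{e^{-2\lambda}P(d\lambda)}{\eps S_P(0)},
\]
with moments $\nu_s$ and $x_s=x_s(P)$. Then $S_P(s)/S_P(0)=\eps2^sx_s/s!$, and $x_s(P_0)=\nu_s$ for $s\ge1$. With $\rho=(u-l)/4$, let
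\[
t_s=\Big(\frac{s!\,\nu_s}{2^sn^\theta}\Big)^{1/2},\qquad z_s=t_s\rho^{-s}.
\]
The number $t_s$ is the scale of the sampling error in the $s$th moment. Since $l\le\nu_{s+1}/\nu_s\le u$, we have $z_{s+1}/z_s\asymp\sqrt{s+1}$. Let $K$ be the first index with $z_K\ge1$, and set
\[
J=\lfloor K/2\rfloor-2r,\qquad J'=\lfloor K/2\rfloor+2r,\qquad d=2J'.
\]
Stirling's formula gives $K\sim k$, so $J\sim J'\sim k/2$. Moreover,
\begin{equation}\label{eq:z}
\log z_{K+j}=\frac{j\Lambda}{2r}+o(\Lambda)\quad(|j|\le5r),\qquad\quad \max_{s\le d}\,t_s/\nu_s\le e^{-ck}.
\end{equation}
For the second statement, $\nu_s\ge cu^s/(s+1)$ gives $t_s/\nu_s\le C(s+1)4^{-s}z_s$. Here $z_s\le n^{-\theta/5}$ for $s\le k/2$, and $z_s\le e^{3\Lambda}$ for $s\le d$.

We need three elementary bounds. Since $t_i/t_s\le(2/l)^{(s-i)/2}(i!/s!)^{1/2}$,
\begin{equation}\label{eq:key}
\binom si(2u)^{s-i}\,t_i\le t_s\frac{(C\sqrt k)^{s-i}}{(s-i)!},\qquad 0\le i\le s\le2k .
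\end{equation}
Let $\|\cdot\|$ be the supremum norm on $[l,u]$, and let $T_s$ be the Chebyshev polynomial of this interval. For $s\ge1$ its leading coefficient is $\rho^{-s}/2$. A polynomial $F=\sum F_i\lambda^i$ of degree at most $s$ satisfies $|F^{(i)}(\lambda)|\le\|F\|\,|T_s^{(i)}(\lambda)|$ at all real $\lambda\notin(l,u)$ \citep[Chapter 2]{rivlin}. At $\lambda=0$ this gives $|F_i|\le\|F\|\rho^{-s}\binom siu^{s-i}$. Hence, for $s\le2k$,
\begin{equation}\label{eq:coef}
|F_i|\,t_i\le\|F\|\,z_s\frac{(C\sqrt k)^{s-i}}{(s-i)!},\qquad\quad
\sum_i|F_i|+\sup_I(|F|+|F'|)\le C^k\|F\|.
\end{equation}
Finally, let $\deg q\le2k$. Markov's derivative inequality shows that $|q|\ge\|q\|/2$ on a subinterval of length $c/k^2$, so
\begin{equation}\label{eq:nik}
C\int q^2d\nu\ge\int(\lambda-l)(u-\lambda)q^2\,d\nu\ge ck^{-4}\|q\|^2 .
\end{equation}

\begin{lemma}\label{lem:near}
Suppose $R(P)\le L^2$. Then
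\[
\int(1\wedge\lambda)\,dP\le C\eps,\qquad\quad \sum_{s=1}^K\frac{(x_s-\nu_s)^2}{t_s^2}\le CR(P)^2,
\]
and every polynomial $q$ of degree less than $J$ satisfies
\[
c\int q^2d\nu\le\int_Iq^2d\mu_P\le C\int q^2d\nu,\qquad\quad
\int_{I\setminus I_0}q^2d\mu_P\le Ce^{-cr}\int q^2d\nu .
\]
In particular $P(I)\ge c\eps$.
\end{lemma}
\begin{proof}
Let $H=R(P)/\sqrt n$. Taking marginals gives $\|\sqrt{m_P}-\sqrt{m_0}\|_2\le H$. Thus $1-m_P(0)\le2\eps+2H^2$, which proves the first bound.

Put $U_P=\sqrt{\pi A_P}$ and $\tilde U_P=\sqrt{(1-\pi)B_P}$, so that $\|\tilde U_P-\tilde U_0\|_2\le\sqrt2H$. We have $B_0\le CA_0$ when $|y|\le1$. We also have $B_0\le\eps C^kA_0\le A_0$ when $y_1y_2>0$ and $|y|\le2k$. At any of these cells, let $e=|\sqrt{f_P}-\sqrt{f_0}|+|\tilde U_P-\tilde U_0|$. Then
\[
|U_P-U_0|(U_P+U_0)\le e(\sqrt{f_P}+\sqrt{f_0})\le e(CU_0+e),
\]
which implies $|U_P-U_0|\le Ce$. For each total $s\le2k$, these cells carry at least half of the binomial weight in $A_P$. Therefore
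\begin{equation}\label{eq:S}
\sum_{s\le2k}\big(\sqrt{S_P(s)}-\sqrt{S_0(s)}\big)^2\le CH^2 .
\end{equation}
Since $S_P(0),S_0(0)\ge1/2$, it follows that $\sum_{s=1}^K\nu_s(\sqrt{x_s}-\sqrt{\nu_s})^2/t_s^2\le CR(P)^2$. By \eqref{eq:z}, this forces $x_s\le4\nu_s$ for $1\le s\le K$, and the second bound follows.

If $\deg q<J+r$, then $\lambda q^2$ has degree at most $K-2r$ and no constant term. By \eqref{eq:z}, \eqref{eq:coef} and \eqref{eq:nik},
\[
\Big|\int\lambda q^2\,d(\mu_P-\nu)\Big|\le CL^2z_{K-2r}e^{C\sqrt k}\|q\|^2=o(1)\int\lambda q^2d\nu .
\]
For $\deg q<J$, apply this to both $q$ and $qT_r$. We have $|T_r|\le1$ on $[l,u]$ and $|T_r|\ge e^{cr}$ off $I_0$. Hence $\int_{I_0^c}\lambda q^2d\mu_P\le2e^{-2cr}\int\lambda q^2d\nu$. The remaining claims follow because $\lambda\asymp1$ on $I$.
\end{proof}

\begin{lemma}\label{lem:lik}
On a data event whose probability tends to $1$, the following hold.
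\begin{enumerate}
\item[(i)] $\log\cL(P)\le3\Lambda^2-R(P)^2/2$ for all $P$.
\item[(ii)] For each fixed $\kappa>0$, $\cL(P')/\cL(P)\to1$ uniformly over pairs with $R(P)\le L^2$ and $\|f_{P'}-f_P\|_1\le n^{-1-\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar K$ be the first integer with $\bar K!\ge n^\theta/\eta$. Then $\bar K\sim k$, $\bar K!=n^{\theta+o(1)}$ and $nf_0(|y|>\bar K)\le C^k\eta\to0$. For $|y|\le\bar K$, let $n_y$ be the number of bins with counts $y$, and put $\zeta_y=(n_y-nf_0(y))/\sqrt{nf_0(y)}$. This vector is centered, and its covariance is at most the identity.

Let $\mathcal V$ be spanned by the indicators of the cells with $y_1y_2=0$, together with the vectors $\binom{s}{y_1}^{1/2}1\{|y|=s,\ y_1y_2>0\}$ for $s\le\bar K$. It has dimension $O(k)$, and there are $O(k^2)$ cells. By Markov's inequality, with probability tending to $1$,
\[
\max_i|Y_i|\le\bar K,\qquad\|\zeta\|_2\le L,\qquad\|\mathrm{proj}_{\mathcal V}\zeta\|_2\le\Lambda,\qquad\sum_i1/f_0(Y_i)\le nL^2 .
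\]
This is the data event. On it, $\log x\le2(\sqrt x-1)$ gives
\begin{equation}\label{eq:ll}
\log\cL(P)\le-R(P)^2+2\sqrt n\,\langle\zeta,\sqrt{f_P}-\sqrt{f_0}\rangle+o(1).
\end{equation}
The Cauchy--Schwarz inequality now proves (i) when $R(P)>L^2$.

Suppose $R(P)\le L^2$. For $|y|\le\bar K$ and $1\le j\le\bar K$, Lemma~\ref{lem:near} and the marginal Hellinger bound give
\begin{equation}\label{eq:cells}
A_P(y)\ge\frac{\eps n^{-o(1)}}{y_1!\,y_2!},\qquad\quad m_P(j)\le2m_0(j)+\frac{2L^4}{n}\le\frac{\eps n^{o(1)}}{j!}.
\end{equation}
Thus $\tilde U_P\le n^{-c}U_P$ when $y_1y_2>0$, and the same holds at $P_0$. On the cone $0\le\tilde U\le n^{-c}U$, the function $(U^2+\tilde U^2)^{1/2}-U$ has partial derivatives bounded by $n^{-c}$. Together with \eqref{eq:S}, this shows that $\sqrt n(\sqrt{f_P}-\sqrt{f_0})$, restricted to $|y|\le\bar K$, is within $Cn^{-c}R(P)$ of $\mathcal V$. The middle term of \eqref{eq:ll} is therefore at most $2(\Lambda+o(1))R(P)$, and (i) follows.

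For (ii), $f_P(0,0)\ge1/2$ and \eqref{eq:cells} give $f_P(Y_i)\ge n^{-o(1)}f_0(Y_i)$ for all $i$. Hence $\sum_i|f_{P'}(Y_i)/f_P(Y_i)-1|\le n^{-\kappa+o(1)}$.
\end{proof}

\subsection{The marginal likelihood}
From here on, the data lie in the event of Lemma~\ref{lem:lik}, and $\E$ and $\Pr$ refer to the prior. Write $P=W/T$, where $W=\sum w_j\delta_{\lambda_j}$ is a gamma process with total mass $T$. The points $(w_j,\lambda_j)$ form a Poisson process with intensity $Mw^{-1}e^{-w}dw\,G(d\lambda)$, and $T\sim\mathrm{Gam}(M,1)$ is independent of $P$. We write $\cL(W)=\cL(W/T)$. Since $W(A)\sim\mathrm{Gam}(MG(A),1)$,
\begin{equation}\label{eq:small}
cx^{MG(A)}\le\Pr\{W(A)\le x\}\le2x^{MG(A)},\qquad0<x\le1 .
\end{equation}
We use the Mecke formula \citep[Theorem 4.4]{last}. It computes the expected sum of a nonnegative function over $j$-tuples of distinct points. The tuple is integrated against the product intensity, and the remaining points are replaced by an independent copy of the process.

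For a measure $\sigma$ with moments $X_s$, let $\Delta_j(\sigma)=\det(X_{s+s'})_{0\le s,s'<j}$. By Gauss quadrature, a vector $X=(X_0,\dots,X_{2j-1})$ with positive definite Hankel matrix is the moment vector of exactly one measure $\sigma=\sum_{i\le j}v_i\delta_{\lambda_i}$ with distinct real nodes and positive weights. The ordinary and confluent Vandermonde formulas give
\[
\Delta_j(\sigma)=\prod_i v_i\prod_{i<i'}(\lambda_i-\lambda_{i'})^2,\qquad\quad
\Big|\frac{\partial X}{\partial(v,\lambda)}\Big|=\prod_i v_i\prod_{i<i'}(\lambda_i-\lambda_{i'})^4 .
\]
Give an atom of $W$ the tilted weight $v=we^{-2\lambda}/\eps$. In the coordinates $X$, the intensity of unordered $j$-tuples of atoms is then
\begin{equation}\label{eq:int}
\Delta_j(\sigma)^{-2}\prod_{i\le j}\{Mg(\lambda_i)e^{-w_i}\}\;dX .
\end{equation}

Put $V_j=\Delta_j(\nu)^{-2}\prod_{s=1}^{2j-1}t_s$ and $V=V_J$. This factor will be common to our upper and lower bounds, so we never need to evaluate it. The ratio $\Delta_{j+1}(\nu)/\Delta_j(\nu)$ is the minimum of $\int q^2d\nu$ over monic $q$ of degree $j$, which is at most $C\rho^{2j}$. Hence $V_{j+1}/V_j\ge cz_{2j}z_{2j+1}$. With \eqref{eq:z} and $t_s\ge cn^{-1/2}$, we obtain
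\begin{equation}\label{eq:V}
V_{J'}\ge e^{-Cr\Lambda}V=n^{-o(1)}V,\qquad\quad V\ge e^{-CL^2}.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\psi=\min\{\theta/2,\,M(1-\theta)\}$. With data probability tending to $1$, both $\sup Z$ and the hyperprior average of $Z$ are at least $Vn^{-\psi-o(1)}$. For each fixed $(\alpha,\beta)$ there is a constant $C$ such that $Z(\alpha,\beta)\ge Vn^{-C}$ with data probability tending to $1$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\cR$ be the set of measures $W'$ with
\[
1\le W'[0,\infty)\le3,\qquad\int_{[0,l)}\lambda\,dW'\le\eps\eta^2,\qquad W'[l,\infty)\le\tau .
\]
For $W'\in\cR$ we have $b_0=\int e^{-2\lambda}dW'\in[1/2,3]$. Since $\lambda^se^{-2\lambda}\le s!$, we also have $b_s=\eps^{-1}\int\lambda^se^{-2\lambda}dW'\le C^k\eta^2+n^{-1}$ for $1\le s\le2k$.

Add to $W'$ a set of $J'$ atoms with tilted moments $X_s$, and put $\bar X_s=X_s/(b_0+\eps X_0)$. The resulting $P$ has $x_s=\bar X_s+b_s(1-\eps\bar X_0)/b_0$ for $s\ge1$. Let $t_s'=t_s$ for $s\le d-\Lambda$ and $t_s'=e^{-4\Lambda}t_s$ otherwise. We require
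\begin{equation}\label{eq:box}
|\bar X_0-\nu_0|\le\eta,\qquad\quad|x_s-\nu_s|\le t_s'\quad(1\le s<d).
\end{equation}
The map $(\bar X_0,x_1,\dots,x_{d-1})\mapsto X$ has Jacobian at least $2^{-d}$. So \eqref{eq:box} defines a set of $X\in\mathbb R^d$ of volume at least $n^{-o(1)}\prod_{s=1}^{d-1}t_s$.

We check that each such $X$ comes from atoms in $(l,u)$. We have $|\bar X_s-\nu_s|\le t'_s+\eta$ and $\sum_{j\ge\Lambda}(C\sqrt k)^j/j!\le e^{-4\Lambda}$. For $\deg F<d$, \eqref{eq:z} and \eqref{eq:coef} therefore give
\[
\Big|\sum_sF_s(\bar X_s-\nu_s)\Big|\le\big(2z_de^{-4\Lambda+C\sqrt k}+C^k\eta\big)\|F\|\le e^{-\Lambda}\|F\| .
\]
By \eqref{eq:nik}, the functional with moments $\bar X$ is within a factor $2$ of $\nu$ on $q^2$, $(\lambda-l)q^2$ and $(u-\lambda)q^2$ whenever $\deg q<J'$. Its Gauss quadrature thus exists. Taking $q$ to be the Lagrange polynomials of the nodes shows that the nodes lie in $(l,u)$ and that the weights are at least $ck^{-4}$. The measure $\sigma$ with moments $X$ satisfies $\Delta_{J'}(\sigma)\le C^k\Delta_{J'}(\nu)$.

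The added atoms have total mass $O(\eps)$. They are the only atoms in $[l,\infty)$ heavier than $\tau$, so no configuration is counted twice. By \eqref{eq:int} and \eqref{eq:V}, the configurations constructed have prior probability at least
\begin{equation}\label{eq:mass}
n^{-o(1)}\,V\,\big(\inf_{[l,u]}g\big)^{J'}\Pr(\cR).
\end{equation}

\emph{Kullback--Leibler bound.} For $d\le s\le2k$, let $F$ interpolate $\lambda^s$ at the zeros of $T_d$. The interpolation remainder gives $\|\lambda^s-F\|\le2\rho^d\binom sdu^{s-d}$, which is at most $2z_d^{-1}e^{C\sqrt k}t_s$ by \eqref{eq:key}. Newton's form of $F$ gives
\[
|F_i|\le\sum_j\binom sj\binom jiu^{s-i}\le\binom si(2u)^{s-i}.
\]
By \eqref{eq:key} again, $\sum_i|F_i|(t_i'+\eta)\le2e^{-4\Lambda+C\sqrt k}t_s+C^k\eta$. Since $t_s\ge C^{-k}$ in this range, we conclude that $|x_s-\nu_s|\le e^{-\Lambda}t_s$ for $d\le s\le2k$.

Let $\kl(v,x)=v\log(v/x)-v+x$. For every $b>0$ we have $\KL(S_0,S_P)\le\sum_s\kl(S_0(s),bS_P(s))$. Take $b=S_0(0)/S_P(0)$. Convexity and data processing then yield
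\[
n\KL(f_0,f_P)\le2n\KL(S_0,S_P)\le2\sum_{s\ge1}\nu_s\kl(\nu_s,x_s)/t_s^2 .
\]
We have $\kl(v,x)\le4\{1+\log_+(v/x)\}(x-v)^2/v$, and $\log_+(\nu_s/x_s)\le Cs$ because $x_s\ge cl^s$. For $s<d$, \eqref{eq:z} gives $x_s\ge\nu_s/2$, so each term is $O(1)$. The terms with $d\le s\le2k$ sum to $o(1)$. For $s>2k$, use $\kl(\nu_s,x_s)\le Cs\nu_s+x_s$. These terms sum to at most $n^\theta C^k/\lfloor2k\rfloor!+Cn\tau=o(1)$. Thus all the constructed $P$ lie in $\mathcal B=\{P:n\KL(f_0,f_P)\le Ck\}$, a set that does not depend on $(\alpha,\beta)$.

Let $\Pi$ be any nonrandom prior with $\Pi(\mathcal B)>0$. By convexity, the divergence from the true law of the data to their marginal law under $\Pi(\cdot\mid\mathcal B)$ is at most $Ck$. The positive part of the corresponding log likelihood ratio has mean at most $Ck+1=o(\Lambda^2)$. Markov's inequality gives $\int\cL\,d\Pi\ge\eta\,\Pi(\mathcal B)$ with data probability tending to $1$. It remains to evaluate \eqref{eq:mass}.

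\emph{One dominant atom.} The event $\cR$ occurs if one atom has weight in $[1,2]$ and location below $\eps\eta^2/4$, the other atoms below $l$ have total mass at most $\eps\eta^2/(2l)$, and $W[l,\infty)\le\tau$. By the Mecke formula and \eqref{eq:small},
\[
\Pr(\cR)\ge c\,G[0,\eps\eta^2/4]\,(\eps\eta^2)^M\,\tau^{MG[l,\infty)} .
\]
This proves the claim for fixed $(\alpha,\beta)$. For $\alpha\in[1/a,2/a]$ and $\beta\in[1,2]$, we have $\inf_{[l,u]}g\ge c\alpha$, $G[l,\infty)\le C\alpha$, and $G[0,x]\ge cx^\alpha$ for $x\le1$. Then \eqref{eq:mass} is at least $Vn^{-M(1-\theta)-o(1)}$.

\emph{A collapsed base measure.} The event $\cR$ also occurs if $W[0,\tau]\in[1,2]$ and $W(\tau,\infty)\le\tau$. For $\alpha\in[1/(aL),2/(aL)]$ and $\beta\in[1,2]$, we have $G(\tau,\infty)=O(1/a)$, so $\Pr(\cR)\ge n^{-o(1)}$. Since $(c\alpha)^{J'}=n^{-\theta/2+o(1)}$, \eqref{eq:mass} is at least $Vn^{-\theta/2-o(1)}$.

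Both rectangles have hyperprior probability $n^{-o(1)}$, which completes the proof.
\end{proof}

\noindent\textbf{Selecting atoms} Let $N$ be the number of atoms in $I$ with $w_j>\tau$, and let $W^*=\sum v_j\delta_{\lambda_j}$, summed over these atoms. The variable $N$ is Poisson with mean at most $CL$. Define
\[
\cG_0=\Big\{R(P)\le L^2,\ \ a^{-1}\le T\le a,\ \ \sum_jw_j1\{w_j\le\tau\}\le n^{-2}\Big\},\qquad\cG=\cG_0\cap\{N\le aL\}.
\]
On $\cG$ we have $\binom NJ\le(Ca^2)^J=n^{o(1)}$.

Let $\Gram(\sigma)$ be the matrix of the form $q\mapsto\int q^2d\sigma$, $\deg q<J$, in a $\nu$-orthonormal basis. Its determinant is $D(\sigma)=\Delta_J(\sigma)/\Delta_J(\nu)$. On $\cG_0$, the measure $W^*$ equals $TS_P(0)\mu_P|_I$ minus a measure of mass at most $1/n$. Lemma~\ref{lem:near}, \eqref{eq:coef} and \eqref{eq:nik} then give, as quadratic forms,
\begin{equation}\label{eq:gram}
c/a\le\Gram(W^*)\le Ca,\qquad\quad\Gram(W^*|_{I\setminus I_0})\le Cae^{-cr}.
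\end{equation}
In particular $N\ge J$ on $\cG_0$.

By the Cauchy--Binet formula, $D(W^*)=\sum_\sigma D(\sigma)$, where $\sigma$ runs over the restrictions of $W^*$ to $J$ atoms. Whenever $N\ge J$, select one $\sigma$ with probability $D(\sigma)/D(W^*)$. Let $X\in\mathbb R^{2J}$ be its moment vector, and let $W'$ be $W$ with the selected atoms removed. By \eqref{eq:int}, the law of $(W',X)$ on $\{N\ge J\}$ is
\begin{equation}\label{eq:select}
\Pr(dW')\;\frac{\prod_{j\le J}\{Mg(\lambda_j)e^{-w_j}\}}{\Delta_J(\nu)^2\,D(\sigma)\,D(W^*)}\;dX ,
\end{equation}
restricted to those $X$ whose atoms lie in $I$ and have $w_j>\tau$.

\begin{lemma}\label{lem:upper}
Let $h=\sup_Ig$ and $\cD=\{T\ge1/(2a),\ \int(1\wedge\lambda)dW\le Ca\eps\}$, with $C$ large enough. Uniformly in $(\alpha,\beta)$ and in events $E$ determined by $W$ outside $I$,
\begin{align}
\E[\cL;\cG\cap E]&\le n^{o(1)}Vh^J\Pr(\cD\cap E),\label{eq:up1}\\
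\E[\cL;\cG^c]&\le o(1)Z+n^{-ca}Vh^J\Pr(\cD)^{1/2}+e^{-L^3}.\label{eq:up2}
\end{align}
\end{lemma}
\begin{proof}
On $\cG_0$, the remainder $W'$ belongs to $\cD$. With selection probability at least $1/2$, we have $D(\sigma)\ge D(W^*)/\{2\binom NJ\}$. For these selections, \eqref{eq:gram} bounds the density in \eqref{eq:select} by $n^{o(1)}\binom NJh^J\Delta_J(\nu)^{-2}$.

Fix $W'$ and $X_0$, which lies in $[0,Ca]$. For $1\le s<2J$, the moment $x_s$ is then an affine function of $X_s$ with slope $1/\{TS_P(0)\}\ge1/a$. By Lemmas~\ref{lem:near} and~\ref{lem:lik},
\[
\cL\le\exp\Big\{3\Lambda^2-c\sum_{s=1}^{2J-1}(x_s-\nu_s)^2/t_s^2\Big\}.
\]
Gaussian integration gives $\int\cL\,1_{\cG_0}\,dX\le n^{o(1)}\prod_{s=1}^{2J-1}t_s$. Thus, for every set $A$ of integers,
\[
\E[\cL;\ \cG_0\cap E,\ N\in A]\le n^{o(1)}Vh^J\,\E\Big[\binom{N+J}{J};\ \cD\cap E,\ N+J\in A\Big].
\]
Taking $A=[0,aL]$ proves \eqref{eq:up1}. For $A=(aL,\infty)$, bound the binomial coefficient by $4^{N+J}2^{-aL}$. The Cauchy--Schwarz inequality and $\E16^N\le n^C$ give the middle term of \eqref{eq:up2}.

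It remains to treat $\cG_0^c$. The event $T\notin[a^{-1},a]$ contributes $o(1)Z$, because $T$ is independent of $P$. We have $\E\exp(\tau^{-1}\sum w_j1\{w_j\le\tau\})\le C$, so the third condition in $\cG_0$ fails with probability at most $Ce^{-n}$. By Lemma~\ref{lem:lik}(i), this event and $\{R>L^2\}$ together contribute at most $e^{-L^3}$.
\end{proof}

Call a sequence of hyperparameters \emph{plausible} if $Z(\alpha,\beta)\ge Vn^{-C_0}$ for some fixed $C_0$. The remaining lemmas are deterministic statements about such sequences, so they apply to choices that depend on the data.

\begin{lemma}\label{lem:shape}
Along a plausible sequence, $\alpha\le C$, $\beta\le L$, $h\le C\alpha$, and the posterior probability of $\cG$ tends to $1$. Suppose also that $Z\ge Vn^{-\psi-o(1)}$.
\begin{enumerate}
\item[(i)] If $\theta<\theta_*$, then $\log\alpha/\log L\to-1$ and $G[0,\tau]\to1$.
\item[(ii)] If $\theta>\theta_*$, then $\log\alpha/\log L\to0$ and $G[0,\lambda_*]\to0$.
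\end{enumerate}
\end{lemma}
\begin{proof}
On $\cD$ we have $P[0,\lambda_*]\ge1/2$, so $\Pr(\cD)\le2G[0,\lambda_*]$. Lemma~\ref{lem:upper} and \eqref{eq:V} now give $h^JG[0,\lambda_*]^{1/2}\ge n^{-C}$.

Let $\phi(x)=x-1-\log x$. Stirling's formula gives $\lambda g(\lambda)\le C\min(\alpha,\sqrt\alpha)e^{-\alpha\phi(\beta\lambda/\alpha)}$, and in particular $h\le C\alpha$. If $\beta/\alpha>\lambda_*^{-1/2}$, then $h\le C\sqrt\alpha\,e^{-c\alpha L}$. Otherwise Chernoff's bound gives $G[0,\lambda_*]\le e^{-\alpha\phi(\beta\lambda_*/\alpha)}\le e^{-c\alpha L}$. In both cases $(C\sqrt\alpha)^Je^{-c\alpha L}\ge n^{-C}$, so $\alpha\le C$. If $\beta>L$, then $h\le C\beta^Ce^{-\beta l/2}\le e^{-cL}$, which contradicts $h^J\ge n^{-C}$. Finally, \eqref{eq:up2} gives $\E[\cL;\cG^c]=o(Z)$.

Fix $\chi\in(0,1)$. On $\cD$ we have $W(\eps^\chi,\infty)\le Ca\eps^{1-\chi}$. By \eqref{eq:small} and \eqref{eq:up1},
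\[
Z\le n^{o(1)}\,V\,\alpha^J\,\eps^{M(1-\chi)G(\eps^\chi,\infty)} .
\]
Write $\alpha=L^{-A}$, so that $A\ge-o(1)$. If $Z\ge Vn^{-\psi-o(1)}$, then
\begin{equation}\label{eq:trade}
\{\theta/2+o(1)\}A+M(1-\theta)(1-\chi)\,G(\eps^\chi,\infty)\le\psi+o(1).
\end{equation}
Since $\beta\le L$, we also have
\begin{equation}\label{eq:Gsmall}
G[0,x]\le(Lx)^\alpha/\Gamma(\alpha+1).
\end{equation}
By \eqref{eq:trade}, $A$ is bounded. Pass to a subsequence along which $A\to A_0\ge0$.

If $A_0<1$, then $\alpha L\to\infty$, and \eqref{eq:Gsmall} gives $G[0,\eps^\chi]\to0$ for every $\chi$. Letting $\chi\downarrow0$ in \eqref{eq:trade} yields $\theta A_0/2+M(1-\theta)\le\psi$. This forces $A_0=0$ and $\theta\ge\theta_*$.

If $A_0\ge1$, then \eqref{eq:trade} with $\chi=1/2$ forces $A_0=1$, $\theta\le\theta_*$ and $G[0,\lambda_*]\to1$. By \eqref{eq:Gsmall}, $\alpha L\to0$. Therefore $G[0,\tau]\ge(\tau/\lambda_*)^\alpha G[0,\lambda_*]\to1$.

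When $\theta\ne\theta_*$, only one of these cases can occur, and the lemma follows.
\end{proof}

\subsection{The atoms near zero}
The bounds above lose a factor $n^{o(1)}$, which is too much to identify the limit of $\omega_\varnothing$. The next lemma loses only $1+o(1)$. It shows that a rearrangement of the atoms near zero can be offset by a slight movement of the selected atoms. For an atomic measure $\gamma$ on the complement of $I$, put
\[
\Phi(\gamma)=\E\,\cL(\gamma+W|_I),\qquad\quad\Phi_{\cG}(\gamma)=\E\,(\cL1_{\cG})(\gamma+W|_I).
\]

\begin{lemma}\label{lem:move}
Along a plausible sequence, $\Phi_\cG(\gamma)\le(1+o(1))\Phi(\gamma')$. This holds uniformly over pairs $\gamma,\gamma'$ that agree on $(\lambda_*,\infty)$, have equal total mass, and have first moments on $[0,\lambda_*]$ differing by at most $n^{-2}$.
\end{lemma}
\begin{proof}
We may assume $\Phi_\cG(\gamma)>0$. Lemma~\ref{lem:near} then gives $\int_{[0,\lambda_*]}\lambda^2d(\gamma+\gamma')\le Ca\eps\lambda_*$. Put
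\[
e_s=\eps^{-1}\int\lambda^se^{-2\lambda}\,d(\gamma-\gamma')\quad(0\le s<2J),\qquad\quad\kappa=(1-\theta)/30 .
\]
A Taylor expansion at zero gives $|e_s|\le C(a\lambda_*+n^{-1})\le n^{-10\kappa}$. We replace $\gamma$ by $\gamma'$ and the selected moments $X$ by $X+e$, keeping the other atoms in $I$ unchanged. This preserves $\int p_{2\lambda}(s)\,dW$ for all $s<2J$.

\emph{Discarded selections.} On $\cG$, the selection probability of $D(\sigma)<n^{-\kappa}$ is at most $\binom NJn^{-\kappa}/D(W^*)=o(1)$. Differentiating the Cauchy--Binet identity in the weights shows that the expected number of selected atoms outside $I_0$ is
\[
\operatorname{tr}\{\Gram(W^*)^{-1}\Gram(W^*|_{I\setminus I_0})\}\le CJa^2e^{-cr}=o(1).
\]
We discard both kinds of selection, which loses a fraction $o(1)$ of $\Phi_\cG(\gamma)$.

\emph{Movement of the atoms.} For the remaining selections, $\Gram(\sigma)\le Ca$, so its least eigenvalue is at least $n^{-\kappa-o(1)}$. Along the segment from $X$ to $X+e$, this matrix changes by at most $C^kn^{-10\kappa}$ in norm, by \eqref{eq:coef} and \eqref{eq:nik}. Its eigenvalues stay in $[n^{-2\kappa},Ca]$, and $D(\sigma)$ and $D(W^*)$ change by factors $1+o(1)$. The Gauss quadrature therefore exists along the segment and varies smoothly.

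Let $q_j$ be the Lagrange polynomials of the current nodes. From $v_j=\int q_j^2d\sigma\ge n^{-2\kappa}\int q_j^2d\nu$ we get $\|q_j\|^2\le n^{2\kappa+o(1)}v_j$. While the nodes remain in $I$, \eqref{eq:coef} and $q_j(\lambda_j)=1$ give $|q_j'(\lambda_j)|\le n^{\kappa+o(1)}$ and $v_j\ge n^{-3\kappa}$. Write $\langle F,e\rangle=\sum F_se_s$. The derivatives along the segment satisfy $\langle F,e\rangle=\sum_j\{\dot v_jF(\lambda_j)+v_j\dot\lambda_jF'(\lambda_j)\}$ for $\deg F<2J$. Taking $F$ in the Hermite basis, we find
\[
\dot v_j=\big\langle\{1-2q_j'(\lambda_j)(\lambda-\lambda_j)\}q_j^2,\,e\big\rangle,\qquad\quad
v_j\dot\lambda_j=\big\langle(\lambda-\lambda_j)q_j^2,\,e\big\rangle .
\]
By \eqref{eq:coef}, $|\dot v_j|/v_j+|\dot\lambda_j|\le n^{-6\kappa}$. The nodes start in $I_0$, so they never leave $I$, and $w_j\ge\eps n^{-3\kappa}>\tau$ throughout. Lemma~\ref{lem:shape} gives $|(\log g)'|\le CL$ on $I$. Hence the density in \eqref{eq:select} changes by a factor $1+o(1)$.

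\emph{Change in the likelihood.} Only the terms $s\ge2J$ of $\int p_{2\lambda}(s)\,dW$ change. Since $(2J)!=n^{\theta+o(1)}$, their total absolute change is at most
\[
Ca\eps n^{-6\kappa}\sum_{s\ge2J}\frac{C^s}{s!}+2a(2\lambda_*)^{2J}\le n^{-1-6\kappa+o(1)} .
\]
As $T\ge1/a$, the old and new normalized measures satisfy $\|f_P-f_{P'}\|_1\le2\|S_P-S_{P'}\|_1\le n^{-1-5\kappa}$. By Lemma~\ref{lem:lik}(ii), $\cL$ changes by a factor $1+o(1)$.

The shift $e$ depends only on $\gamma$ and $\gamma'$, so it preserves $dX$. Integrating \eqref{eq:select} for the process $W|_I$ proves the lemma.
\end{proof}

We apply this lemma to moves that merge or split atoms, as in the split-and-merge description of $PD(M)$ \citep{pitman}.

\begin{lemma}\label{lem:weights}
Consider a plausible sequence.
\begin{enumerate}
\item[(i)] If $G[0,\lambda_*]\to0$, the largest weight of $P$ tends to $1$ under the posterior.
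\item[(ii)] If $G[0,\tau]\to1$, then $P[0,\tau]\to1$ under the posterior. Moreover, the total variation distance between the posterior and prior laws of $P(\cdot\mid[0,\tau])$ tends to $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_*=W[0,\lambda_*]$, and put $\bar w_j=w_j/T_*$ for the atoms in $[0,\lambda_*]$. All sums below are over such atoms, and $\gamma$ denotes the restriction of $W$ to the complement of $I$. On $\cG$ we have $T_*/T\to1$. Since $\beta\lambda_*\to0$, uniformly for $0<x\le\lambda_*$,
\begin{equation}\label{eq:power}
g(x)=(1+o(1))\,G[0,\lambda_*]\,\alpha x^{\alpha-1}\lambda_*^{-\alpha}.
\end{equation}

(i) Write two weights as $bw$ and $(1-b)w$. With all locations integrated over $[0,\lambda_*]$, the Mecke formula gives
\begin{align*}
\E\Big[\cL1_\cG\sum_{i\ne j}\bar w_i\bar w_j\Big]
&=M^2\!\int\E\,\frac{\Phi_\cG(\gamma+bw\delta_{\lambda_1}+(1-b)w\delta_{\lambda_2})}{(T_*+w)^2}\;we^{-w}\,dw\,db\,G(d\lambda_1)G(d\lambda_2),\\
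\E\Big[\cL\sum_j\bar w_j^2\Big]
&=M\!\int\E\,\frac{\Phi(\gamma+w\delta_\lambda)}{(T_*+w)^2}\;we^{-w}\,dw\,G(d\lambda).
\end{align*}
By Lemma~\ref{lem:move}, we may merge the two atoms in the first integral into one at $\lambda=b\lambda_1+(1-b)\lambda_2$. The image of $db\,G(d\lambda_1)G(d\lambda_2)$ has density
\[
g^*(\lambda)=2\int_0^\lambda\!\!\int_\lambda^{\lambda_*}\frac{g(x)g(y)}{y-x}\,dy\,dx .
\]
Rescale $x$ and $y$ by $\lambda$, and use \eqref{eq:power} with $(\lambda y/\lambda_*)^\alpha\le1$. This gives
\[
\frac{g^*(\lambda)}{g(\lambda)}\le3G[0,\lambda_*]\int_0^1\!\!\int_1^\infty\frac{\alpha x^{\alpha-1}}{y(y-x)}\,dy\,dx
=3G[0,\lambda_*]\sum_{j\ge0}\frac{\alpha}{(\alpha+j)(j+1)} .
\]
The last sum is at most $1+\alpha\le C$. So the first expectation is at most $CG[0,\lambda_*]$ times the second, and is therefore $o(Z)$. This proves (i).

(ii) Let $N_*$ count the atoms in $(\tau,\lambda_*]$ with weight above $\tau$. It is Poisson with mean $o(L)$. For fixed $\chi>0$, $\Pr(N_*>\chi L)$ is therefore smaller than every power of $1/n$. By \eqref{eq:up1}, the event $E=\{N_*\le\chi L\}$ has posterior probability tending to $1$.

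Let $\Sigma$ be the sum of $\bar w_j$ over the atoms with $\lambda_j\in(\tau,\eps^{3/4}]$ and $w_j>1/n$. On $\cG\cap E$, the other atoms in $(\tau,\infty)$ have total weight at most $Ca\eps^{1/4}+\chi L/n+n^{-2}$. Thus $P(\tau,\infty)\le\Sigma+o(1)$ there. The Mecke formula gives
\begin{align*}
\E[\cL1_{\cG\cap E}\,\Sigma]
&=M\!\int\E\Big[\frac{\Phi_\cG(\gamma+w\delta_\lambda)}{T_*+w};\,E'\Big]e^{-w}dw\,G(d\lambda),\\
\E\Big[\cL1_E\,N_*\frac{W[0,\tau]}{T_*}\Big]
&=M^2\!\int\E\Big[\frac{\Phi(\gamma+bw\delta_{\lambda_1}+(1-b)w\delta_{\lambda_2})}{T_*+w};\,E'\Big]e^{-w}dw\,\frac{db}{b}\,G(d\lambda_1)G(d\lambda_2),
\end{align*}
where $E'=\{N_*+1\le\chi L\}$. The first integral is over $\lambda\in(\tau,\eps^{3/4}]$ and $w>1/n$. The second is over $\lambda_1\in(\tau,\lambda_*]$, $\lambda_2\le\tau$ and $bw>\tau$.

In the second integral, keep only $b\in[\eps^{1/4},1)$ and $\lambda_1=\lambda/b$, with $(w,\lambda)$ in the domain of the first. By \eqref{eq:power}, $g(\lambda/b)/b\ge(1-o(1))g(\lambda)$. Splitting $w\delta_\lambda$ in this way preserves mass. When $\Phi_\cG>0$ it changes the first moment by at most $a\tau$, so Lemma~\ref{lem:move} applies. The second expectation is at most $\chi LZ$, and hence
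\[
\chi LZ\ge(1-o(1))\,M\,G[0,\tau]\,\log(\eps^{-1/4})\;\E[\cL1_{\cG\cap E}\,\Sigma].
\]
So the posterior mean of $P(\tau,\infty)$ is at most $C\chi+o(1)$. Since $\chi$ is arbitrary, $P[0,\tau]\to1$.

Finally, under the prior, $P(\cdot\mid[0,\tau])$ is independent of $W[0,\tau]$ and $W|_{(\tau,\infty)}$. On $\cG$, replacing it by an independent copy changes the first moment of $W$ by at most $a\tau$. Lemma~\ref{lem:move} gives $\E[\cL;\cG\cap A]\le(1+o(1))\Pr(A)Z$, uniformly over events $A$ determined by $P(\cdot\mid[0,\tau])$. This proves the total variation statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Given $P=\sum P_j\delta_{\lambda_j}$, the probability of a difference in an empty bin is
\[
\frac{(1-\pi)\sum_{i\ne j}P_iP_je^{-\lambda_i-\lambda_j}}{f_P(0,0)}=(1-\pi)\Big(1-\sum_jP_j^2\Big)+O(\eps),
\]
where the equality holds on $\cG$ by Lemma~\ref{lem:near}. In case (i) of Lemma~\ref{lem:weights}, this gives $\omega_\varnothing\to0$. In case (ii), the ranked weights of $P(\cdot\mid[0,\tau])$ have prior law $PD(MG[0,\tau])$, and their sum of squares has prior mean $1/(1+MG[0,\tau])$. So the posterior law of the ranked weights of $P$ converges to $PD(M)$, and $\omega_\varnothing\to(1-\pi)M/(1+M)$.

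By Lemma~\ref{lem:lower}, the empirical Bayes choice satisfies $Z\ge Vn^{-\psi-o(1)}$ with probability tending to $1$. Lemmas~\ref{lem:shape} and~\ref{lem:weights} then give (a) and (b).

Under a hyperprior, the set where $Z$ is less than $1/L$ times its hyperprior average has posterior probability at most $1/L$. On the complement, Lemma~\ref{lem:lower} again gives $Z\ge Vn^{-\psi-o(1)}$. The lemmas hold along every sequence in this complement, and hence uniformly on it. Averaging over the posterior of $(\alpha,\beta)$ gives (a) and (b).

In case (c), the last statement of Lemma~\ref{lem:lower} shows that the hyperparameters are plausible. The shape is bounded below, so \eqref{eq:Gsmall} gives $G[0,\lambda_*]\to0$, and Lemma~\ref{lem:weights}(i) applies. In every case the Hellinger bound holds because the posterior probability of $\cG$ tends to $1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
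With a fitted base measure, consistency of the DP Poisson--Gamma mixture cannot in general be strengthened to optimality of the test based on ties. This is so even when the model is correct, the rates are bounded and the mass function is estimated at a nearly parametric rate. The failure in empty bins can be avoided by keeping the Gamma shape away from zero, by Theorem~\ref{th:main}(c). The spurious rates lie below $n^{-3}$, which also suggests testing whether two rates differ by more than a small tolerance.

Our results have the following limits. They concern the exact posterior in one window, with $M$ and $\pi$ fixed. The empirical Bayes estimator is a global near-maximizer of the marginal likelihood, and a finite run of an iterative fitting scheme need not find one. We do not treat $\theta=\theta_*$, and the error terms decay slowly, so the threshold may be blurred at practical sample sizes. Finally, parts (b) and (c) show that empty bins are handled correctly. They do not assert that the risk ratio tends to $1$.

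\end{document}
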